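# Determinants in Place of Inner Weight Norms: Sharp Generalization Bounds for Invertible Networks of Unlimited Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based generalization bounds contain a determinant factor, which is meant to explain why full-rank networks generalize. In the Sobolev bounds this factor comes with a product of operator norms, and on bounded domains such a product already guarantees generalization. We exhibit a class in which the determinant decides whether learning is possible. It consists of invertible residual networks on $\mathbb R^d$, $d\ge2$, with any number of units, learned activations of bounded variation, and inner weights of arbitrary size. The outer weights have total norm at most $E$, the Jacobian determinants are controlled by $D$, and the hidden representations have diameter at most $R\le E$. For inputs with bounded density, the worst-case Rademacher complexity is of order
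$$\min\Big\{1,\ \frac{R^{d-2}E^2}{D\,\log^2 n}\Big\},$$
up to powers of $\log\log n$. No learning algorithm achieves a better rate, and without the determinant constraint the class is not learnable. The proof rests on a new stability estimate for flows of shears with only $L^1$ control of the derivative. This estimate also gives Bressan's mixing inequality for sums of shears in every dimension.

## 1 Introduction

Operator-theoretic analyses write a network as a product of composition (Koopman) operators and bound each factor on a function space (Hashimoto et al., 2024). On a Sobolev space of order $s>d/2$, a weight matrix $\mathbf W$ contributes about $\|\mathbf W\|^s/|\det\mathbf W|^{1/2}$. Mohammadigohari, Borsani and Di Fatta (2026) extend this to several outputs and ask how the bound changes with the function space. On the Cameron–Martin space of Brownian motion they need only first derivatives, and a weight contributes $|W|^{1/2}$. That result is one-dimensional.

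Two questions remain. How little regularity suffices in higher dimension? And is the determinant ever the reason why a class generalizes? The existing bounds cannot answer the second question, because Lipschitz networks on a bounded domain generalize whatever their rank.

**A bounded-variation perspective.** We measure activations by $\int|\sigma'|$, which on an interval is weaker than the Cameron–Martin norm. It is invariant under rescaling of the argument, so it does not see the inner weights. Classically, a bound on the outer weights alone suffices for one hidden layer. With depth this fails, since a network can compress the data, rearrange them cheaply, and magnify the result. We prove that limiting compression restores generalization at every depth.

**Overview of results.** At accuracy $\delta$, the logarithm of the sample complexity is of order $E/\sqrt{\delta D}$, up to logarithmic factors. The factor $D^{-1/2}$ is the one in the Koopman bounds, and here it also appears in a lower bound.

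**Contributions.**

- **A bound without inner weight norms** (Theorem 1). It holds in every dimension $d\ge2$, for several output tasks, and for any number of units.
- **Necessity of the determinant** (Theorem 2). A lower bound matches the dependence on $E$, $D$, $R$ and $n$, for every learning algorithm.
- **An endpoint stability theorem** (Theorem 3). Most trajectories are stable against all perturbations, with an exponent linear in the total variation. Corollary 2 applies this to mixing.

## 2 Related Works

**Norm-based bounds.** The bounds of Bartlett et al. (2017) and Golowich et al. (2018) involve norms of all layers. So do the depth-independent bounds for residual networks of E et al. (2022) and Marion (2023). Parameter counting avoids norms but grows with the number of units (Bartlett et al., 2019). Outer-weight bounds for one hidden layer go back to Barron (1993) and Lee et al. (1996). To our knowledge, no earlier bound is nontrivial on our class.

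**Koopman approaches.** Hashimoto et al. (2025) remove the matrix norms by working in $L^2$. Their bound concerns a smoothed model, and its constant diverges as the smoothing vanishes. We treat the network itself.

**Average smoothness.** Ashlagi et al. (2021) derive generalization from the distribution of a pointwise Lipschitz constant. Lemma C5 is an elementary form of their idea. Our task is to control that constant.

**Flows of rough vector fields.** Crippa and De Lellis (2008) show that flows of $W^{1,p}$ fields with bounded compression, $p>1$, are Lipschitz off a small set. Uniform convergence needs more, because that set could contain the sample. The required one-sided estimate holds for $p>d$ (Caravenna & Crippa, 2021). For $p<d$, even almost-everywhere uniqueness of trajectories can fail (Brué et al., 2021). We obtain the estimate at $p=1$ for the ridge fields that networks generate. This endpoint is the subject of Bressan's (2003) conjecture. The closest result is that of Cooperman (2023), who bounds the mixing scale for planar fields that are a shear at each time.

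Anisotropic kernels for bounded-variation fields appear in Ambrosio (2004), and maximal functions along trajectories in Yang (2022). The broad–narrow alternative with rescaling comes from Fourier restriction theory (Tao et al., 1998; Bourgain & Guth, 2011). Our lower bound implements bit extraction (Bartlett et al., 2019) with the baker's map.

## 3 Preliminaries

### 3.1 Notations

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\mathrm{vol}$ is Lebesgue outer measure. Constants $c,C>0$ depend only on $d$ and the exponent $\alpha$ below. We write $\mathrm{TV}(\psi)=\int_{\mathbb R}|\psi'|$ and
$$\mathrm{Lip}(\Phi,x)=\sup_{y\ne x}\frac{|\Phi(y)-\Phi(x)|}{|y-x|}.$$
This quantity satisfies
$$\mathrm{Lip}(\Psi\circ\Phi,x)\le \mathrm{Lip}(\Psi,\Phi(x))\,\mathrm{Lip}(\Phi,x).\tag{1}$$

We use Vitali's lemma: a family of balls with bounded radii has a countable disjoint subfamily such that every ball meets a selected ball of at least half its radius.

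### 3.2 Vector-valued Rademacher complexity

For independent inputs $x_i\sim\nu$ and independent uniform signs $\zeta_i\in\{\pm1\}^m$, let
$$\mathfrak R_n^m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\langle\zeta_i,f(x_i)\rangle\Big|.$$

**Assumption 1.** *The law $\nu$ is supported on $[0,1]^d$ and has density at most $\rho$.*

**Assumption 2.** *Fix a positive semidefinite task matrix $\mathbf M$ and $\alpha\in(0,1]$. Terminal maps have the form $g=\mathbf M^{1/2}\bar g$, where $|\bar g|\le1$ and $|\bar g(z)-\bar g(z')|\le|z-z'|^\alpha$.*

Up to a constant factor, this includes the balls of the vector-valued Sobolev and Brownian spaces of Mohammadigohari et al. (2026).

### 3.3 Invertible residual networks

A *unit* is a map
$$\phi_l(x)=U_l\big(x+a_l\,\sigma_l(\langle w_l,x\rangle+b_l)\big),$$
where $U_l$ is an isometry of $\mathbb R^d$ and $\sigma_l$ is Lipschitz with $\mathrm{TV}(\sigma_l)\le1$. Put $\Phi_l=\phi_l\circ\dots\circ\phi_1$.

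**Definition 1.** *For $D\in(0,1]$, the class $\mathcal F(E,D,R)$ consists of all $g\circ\Phi_L$, with any $L$ and any $g$ as in Assumption 2, such that:*

1. *$\sum_l|a_l|\le E$;*
2. *$D_l\le 1+\langle a_l,w_l\rangle\sigma_l'\le 1/D_l$ almost everywhere, for some $D_l\in(0,1]$ with $\prod_lD_l\ge D$;*
3. *$\operatorname{diam}\Phi_l([0,1]^d)\le R$ for $0\le l\le L$.*

The middle term in condition 2 is the absolute Jacobian determinant of $\phi_l$. Condition 3 is automatic for $R=\sqrt d+E$. There is no bound on $L$, $|w_l|$ or $b_l$, or on the Lipschitz constants of the activations.

These units are the planar flows of Rezende and Mohamed (2015). They also generate the additive *coupling layers* (Dinh et al., 2015)
$$x\mapsto U\Big(x+\sum_ja_j\sigma_j(\langle w_j,x\rangle+b_j)\Big),\qquad a_i\perp w_j\ \text{ for all }i,j.\tag{2}$$
Such a layer, of any width, is a composition of units with determinant one. Activations penalized in Cameron–Martin norm are covered, since $\int_I|\sigma'|\le|I|^{1/2}\|\sigma'\|_{L^2(I)}$.

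## 4 Complexity of Invertible Residual Networks

### 4.1 Upper bound

**Theorem 1.** *Under Assumptions 1 and 2, let $n\ge2$ and suppose that*
$$\xi:=\frac{1+E/R+\log(1/D)}{\log n}\le\frac12 .$$
*Then*
$$\mathfrak R_n^m\big(\mathcal F(E,D,R)\big)\le C\sqrt{\operatorname{Tr}\mathbf M}\;\frac{\rho R^d}{D}\;\xi^2\log^3\frac1\xi .$$

For comparison, logistic units with $|w_l|\le W$ can have a product of Lipschitz constants close to $e^{EW/4}$. Theorem 1 does not depend on $W$.

### 4.2 Lower bound

**Theorem 2.** *There is $R_0=R_0(d)$ with the following property. Let $R_0\le R\le E$, $n\ge2$, $m=1$, $\mathbf M=1$, and let $\nu$ be uniform. Put*
$$\Xi=\min\Big\{1,\frac{R^{d-2}E^2}{D\log^2n}\Big\}.$$
*Then $\mathfrak R_n^1(\mathcal F(E,D,R))\ge c\,\Xi$. Moreover, every estimator $\hat f$ based on $n$ noiseless examples satisfies*
$$\sup_{f\in\mathcal F(E,D,R)}\mathbb E\|\hat f-f\|^2_{L^2(\nu)}\ge c\,\Xi .$$
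*One fixed terminal map and the activation $\sigma(s)=\min\{1,\max\{0,s\}\}$ suffice.*

**Corollary 1.** *In the setting of Theorem 2, for $n\ge16$,*
$$c\,\Xi\le\mathfrak R_n^1\le C\,\Xi\,(\log\log n)^5 .$$
*Let $n(\delta)$ be the least sample size from which $\mathfrak R_n^1\le\delta$ holds onward. For $\delta\le c$, with constants that may also depend on $R$,*
$$c\,\frac{E}{\sqrt{\delta D}}\le\log n(\delta)\le C\,\frac{E}{\sqrt{\delta D}}\,\log^{5/2}\frac1{\delta D}.$$

**Remark 1.** Fix $E=R=R_0$. For each $D>0$, the class satisfies uniform convergence. If condition 2 is dropped, Theorem 2 with $D\to0$ shows that every algorithm has constant worst-case error at every sample size. The networks in that lower bound are still invertible.

### 4.3 Coupling networks of bounded depth

The logarithmic rate is a consequence of unlimited depth.

**Proposition 1.** *Consider the networks in $\mathcal F(E,1,R)$ made of at most $L_0$ layers (2) of arbitrary widths. Their Rademacher complexity is at most*
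$$C\sqrt{\operatorname{Tr}\mathbf M}\;\rho R^{d-1}(R+E)\;n^{-\alpha/(4dL_0)} .$$

## 5 Pointwise Stability of Ridge Flows

A *shear* is a field $a\,\psi(\langle w,x\rangle)$ with unit vectors $a\perp w$. We use the same word for the maps it generates. A *ridge flow* is the flow $X_t$ of
$$v_t(x)=v_t^0(x)+\sum_{j}a_{tj}\,\psi_{tj}(\langle w_{tj},x\rangle),\qquad \sum_j\mathrm{TV}(\psi_{tj})\le1,$$
where $v_t^0$ is 1-Lipschitz and the finite sum consists of shears. All data are measurable in $t$, and $v_t(0)$ is bounded. The profiles $\psi_{tj}$ have a common finite Lipschitz constant, which enters no estimate.

**Theorem 3.** *Let $X_t$, $t\in[0,T]$, be a ridge flow with $T\ge1$. Let $\nu$ be a probability measure such that each $(X_t)_\#\nu$ has density at most $\varrho$ and is supported in some unit ball. For $J\ge2T$,*
$$\nu\{x:\mathrm{Lip}(X_T,x)>e^J\}\le C\varrho\,(T/J)^2\log^3(J/T).$$

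The main step is a short-time estimate.

**Proposition 2.** *For a ridge flow, $0<\tau\le1/160$, and a unit ball $B$,*
$$\mathrm{vol}\{x\in B:\mathrm{Lip}(X_\tau,x)>1/\tau\}\le C\tau^2\log(1/\tau).$$

**Remark 2.** A maximal inequality gives only $C\tau$, which cannot be summed over time scales. The gain has two sources. Parallel shears stretch linearly, so stretching by $1/\tau$ affects volume about $\tau^2$. Transversal shears can stretch exponentially, but only where two slabs of width about $\tau$ cross.

**Corollary 2.** *Let $v_t=\sum_jv_{tj}$, $t\in[0,1]$, be a finite sum of bounded, uniformly Lipschitz shears on the torus $\mathbb T^d$. Let $\Phi$ be its time-one map, and put $T=1+\int_0^1\sum_j\|\nabla v_{tj}\|_{L^1}dt$. Then*
$$\int_{\mathbb T^d}\log^+\mathrm{Lip}(\Phi,x)\,dx\le CT .$$
*If every ball of radius $\delta$ meets both $\Phi(\{0\le x_1<\frac12\})$ and its complement, then $T\ge c\log(1/\delta)$.*

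## 6 Limitations

The constants depend on $d$, and we have not optimized them. The rate at unlimited depth is too slow for numerical certificates, although Theorem 2 shows it is essentially the true rate. The two bounds differ by powers of $\log\log n$. Condition 2 bounds the determinants from both sides, and we do not know whether a lower bound alone suffices. The inputs must have a bounded density. Corollary 2 charges each shear separately, so it says nothing about general $W^{1,1}$ fields.

## 7 Conclusion

For invertible residual networks, total variation and determinants suffice for generalization in every dimension and at every depth. Inner weight norms can be removed from the bound, while the determinant cannot. The factor $D^{-1/2}$ of the Koopman bounds determines the logarithm of the sample complexity, up to logarithmic factors.

## References

- Ambrosio (2004). Transport equation and Cauchy problem for BV vector fields. *Invent. Math.*
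- Ashlagi, Gottlieb, Kontorovich (2021). Functions with average smoothness: structure, algorithms, and learning. *COLT*.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Bartlett, Foster, Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Bourgain, Guth (2011). Bounds on oscillatory integral operators based on multilinear estimates. *GAFA*.
- Bressan (2003). A lemma and a conjecture on the cost of rearrangements. *Rend. Sem. Mat. Univ. Padova*.
- Brué, Colombo, De Lellis (2021). Positive solutions of transport equations and classical nonuniqueness of characteristic curves. *Arch. Ration. Mech. Anal.*
- Caravenna, Crippa (2021). A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Comm. PDE*.
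- Cooperman (2023). Exponential mixing by shear flows. *SIAM J. Math. Anal.*
- Crippa, De Lellis (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*
- Dinh, Krueger, Bengio (2015). NICE: Non-linear independent components estimation. *ICLR Workshop*.
- E, Ma, Wu (2022). The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.*
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- Hashimoto, Sonoda, Ishikawa, Nitanda, Suzuki (2024). Koopman-based generalization bound: New aspect for full-rank weights. *ICLR*.
- Hashimoto, Sonoda, Ishikawa, Ikeda (2025). Why high-rank neural networks generalize?: An algebraic framework with RKHSs. arXiv:2509.21895.
- Lee, Bartlett, Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory*.
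- Marion (2023). Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*.
- Mohammadigohari, Borsani, Di Fatta (2026). Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982.
- Rezende, Mohamed (2015). Variational inference with normalizing flows. *ICML*.
- Tao, Vargas, Vega (1998). A bilinear approach to the restriction and Kakeya conjectures. *J. Amer. Math. Soc.*
- Yang (2022). Construction of maximal functions associated with skewed cylinders generated by incompressible flows and applications. *Ann. Inst. H. Poincaré C*.

## A Additional Notations

This notation is used in Section B.5 and Lemmas C1–C4. Put $\epsilon=1/160$. Fix a ridge flow on $[0,\tau]$, $\tau\le\epsilon$, and a unit ball $B$. For two points $x,y$, write $\Delta_t=X_t(y)-X_t(x)$. Since $|\dot\Delta_t|\le|\Delta_t|+1$,
$$|\Delta_t|\le3\qquad\text{for }x,y\in B.\tag{3}$$

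**Marked hyperplanes.** A tuple $h=(t,a,w,s)$ marks the hyperplane $H=\{z:\langle w,z\rangle=s\}$ with a time and a direction $a\perp w$. Define a measure $\mu$ of mass at most $\tau$ by
$$\int F\,d\mu=\int_0^\tau\sum_j\int_{\mathbb R}F(t,a_{tj},w_{tj},s)\,|\psi_{tj}'(s)|\,ds\,dt .$$

**Frames.** For unit vectors let $\theta(w,u)=\min\{|w-u|,|w+u|\}$. Let $\mathcal U_k$ be a maximal $2^{-k}$-separated set for $\theta$. There is $C_0=C_0(d)$ such that at most $C_0$ of its elements lie within $10\cdot2^{-k}$ of any unit vector.

A *frame* is a pair $(k,u)$ with $k\ge0$, $2^k\tau\le\epsilon$ and $u\in\mathcal U_k$. It carries the matrix and norm
$$A=I+(2^k-1)uu^\top,\qquad |z|_A=|Az| .$$
Thus $\det A=2^k$ and
$$\max\{|z|,2^k|\langle u,z\rangle|\}\le|z|_A\le|z|+2^k|\langle u,z\rangle| .\tag{4}$$
Put $d\mu_A=|a|_A\,d\mu$. The *near* and *far* marked hyperplanes are
$$S_{k,u}=\{h:\theta(w,u)\le2^{-k}\},\qquad S'_{k,u}=\{h:\theta(w,u)>4\cdot2^{-k}\}.$$

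**Densities.** A pair $(x,r)$ *meets* $h$ if $\operatorname{dist}_A(X_t(x),H)\le r$, where $t$ is the time of $h$. For a set $S$ of marked hyperplanes, let
$$\lambda_A^S(x,r)=r^{-1}\mu_A\{h\in S:(x,r)\text{ meets }h\}.$$
We omit $S$ when it is the whole space. A point $x$ is *tame above $r$* if $\lambda_A(x,r')\le\epsilon$ for all $r'\ge r$.

A family $(x_i,r_i)$ with $x_i\in B$ is *separated* if each $x_i$ is tame above $r_i$ and $|x_i-x_j|_A\ge40(r_i+r_j)$ for $i\ne j$. Vitali's lemma, applied to $A$-balls of radius $40r$, gives:

**(V)** Any collection of pairs $(x,r)$ with bounded radii and $x\in B$ tame above $r$ has a countable separated subfamily with the following property. Every pair satisfies $r\le2r_i$ and $|x-x_i|_A\le120r_i$ for some $i$. In particular, the set of all its centers has volume at most $C2^{-k}\sum_ir_i^d$.

Finally, put $\epsilon_0=\epsilon/338$ and $c_0=\epsilon_0/(338C_0)$.

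## B Proofs

### B.1 Proof of Theorem 1

*From networks to flows.* Move all isometries, including constant translations, to the end of the network by conjugation. This changes neither the constraints nor $\mathrm{Lip}(\Phi_L,x)$. Each unit becomes $x\mapsto x+a\psi(\langle w,x\rangle)$, with $|w|=1$, $\psi(0)=0$ and $\mathrm{TV}(\psi)\le1$.

Write $a=a^\perp+\gamma w$ with $a^\perp\perp w$. The unit is the shear $x\mapsto x+a^\perp\psi(\langle w,x\rangle)$, followed by the map that replaces the coordinate $s=\langle w,x\rangle$ by $\eta(s)=s+\gamma\psi(s)$. Condition 2 says that $D_l\le\eta'\le1/D_l$.

Interpolate the shear linearly, and interpolate the second map by
$$\eta_\vartheta(s)=\int_0^s(\eta')^\vartheta,\qquad 0\le\vartheta\le1 .$$
We have $\partial_s\partial_\vartheta\eta_\vartheta=(\log\eta')\,\partial_s\eta_\vartheta$. The velocity field of this interpolation is therefore $\log(1/D_l)$-Lipschitz.

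Along the whole interpolation, the cumulative Jacobian determinant is at least $D$. By Hölder's inequality,
$$|\eta_\vartheta(s)-\eta_\vartheta(s')|\le|s-s'|^{1-\vartheta}|\eta(s)-\eta(s')|^\vartheta .$$
Hence the image of the cube has extent at most $R$ along $w$. Its projection to $w^\perp$ has diameter at most $R$ by convexity. Its diameter is thus at most $2R$.

Divide space by $2R$ and reparametrize time. After padding with the zero field, we obtain a ridge flow of duration $T=1+E/R+\log(1/D)$. It satisfies the hypothesis of Theorem 3 with $\varrho=\rho(2R)^d/D$.

*Conclusion.* If $\xi>1/(8d)$, the claim follows from $\mathfrak R_n^m\le\sqrt{\operatorname{Tr}\mathbf M}$. Otherwise, Theorem 3 with $J=(\log n)/(4d)$ gives
$$\nu\{\mathrm{Lip}(\Phi_L,\cdot)>n^{1/(4d)}\}\le C\rho R^dD^{-1}\xi^2\log^3(1/\xi).$$
Apply Lemma C5. Its remainder is absorbed, because $\xi\ge1/\log n$ and $\rho R^d/D\ge1$. ∎

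### B.2 Proof of Theorem 2

Call $\sum|a_l|$ the *cost* of a group of units. At every intermediate stage, a group has increased diameters by at most its cost.

A continuous piecewise linear $\psi$, constant on two half-lines, is a constant plus a sum of rescaled copies of $\sigma$ with total coefficient $\mathrm{TV}(\psi)$. So the shear $x_i\leftarrow x_i+\psi(x_j)$, $i\ne j$, costs $\mathrm{TV}(\psi)$ and uses units of determinant one. We temporarily allow jumps in $\psi$.

*Step 1: squeezing.* The matrix $\operatorname{diag}(\frac12,2)$ is a product of four linear coordinate shears. On a set whose projection to the relevant plane has diameter $\ell$, it can be realized at cost $C\ell$.

Choose $q\ge0$ with $c_1R\le2^q\le2c_1R$, where $c_1=c_1(d)$ is small. In each of $q$ rounds, halve $x_2$ and double $x_j$, once for every $j\ge3$. The total cost is at most $C2^q$. Then apply the unit $x_2\leftarrow x_2-(1-D)\sigma(x_2)$. Its determinant lies in $[D,1]$, and all our other units have determinant one.

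Now $(x_1,x_2)$ is uniform on $[0,1]\times[0,\omega]$, where $\omega=D2^{-q(d-2)}$. Apply $\operatorname{diag}(\frac12,2)$ in this plane until both sides lie in $[\sqrt\omega/2,2\sqrt\omega]$. These costs form a geometric series bounded by $C$. For small $c_1$ and large $R_0$, Step 1 costs at most $R/4$. All later steps act in this plane.

*Step 2: encoding.* Take $N=2^k\in[2n,4n)$ and $s=\min\{\sqrt\omega/2,\ c_2E/\log n\}$, with $c_2$ small. The rectangle $G=[0,s)\times[0,s/2)$ has probability
$$p=s^2/(2\omega)\ge c\,\Xi .$$
Divide $[0,s)$ into $N$ equal intervals $I_j$, and call the sets $\{x_1\in I_j\}$ columns. For $\beta\in\{0,1\}^N$, apply $x_2\leftarrow x_2+\beta_js/(2N)$ on column $j$. This costs at most $s$ and maps $G$ into $[0,s)^2$.

*Step 3: decoding.* On $[0,s)^2$, apply in order
$$\operatorname{diag}(\tfrac12,2),\qquad x_1\leftarrow x_1+\tfrac s2\mathbf 1\{x_2\ge s\},\qquad x_2\leftarrow x_2-s\mathbf 1\{x_1\ge s/2\}.$$
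This is the baker's map. It preserves the square and sends $x_2$ to $2x_2\bmod s$. It consists of six shears, during which the square stays in $Q=[-Ks,Ks]^2$ for an absolute constant $K$.

We localize these shears so that other points do not drift. Let $\mathsf H$ be a horizontal one, with its profile cut off outside $[-2Ks,2Ks]$. Let $\mathsf V$ be a vertical shear whose trapezoidal profile equals $4Ks$ on $[-Ks,Ks]$ and vanishes outside $[-2Ks,2Ks]$.

If $x,\mathsf Hx\in Q$, then $\mathsf V\mathsf Hx$ lies outside the strip where $\mathsf H$ acts. Hence $\mathsf V^{-1}\mathsf H^{-1}\mathsf V\mathsf Hx=\mathsf Hx$. Outside a fixed square of side $Cs$, either both horizontal or both vertical factors act trivially, so this commutator is the identity there. Replace $\mathsf H$ by the commutator, and treat vertical shears symmetrically.

Iterate the localized baker's map $k$ times. This costs $Cks\le E/4$. It never displaces a point by more than $Cs$, because each commutator preserves the fixed square. A point of $G$ in column $j$ ends with second coordinate $Nx_2+\beta_js/2\bmod s$.

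Finish with $x_1\leftarrow x_1+2\operatorname{sign}(x_2-s/2)$ and the terminal map $g(z)=\frac12\max\{-1,\min\{1,z_1\}\}$. On column $j$ of $G$, the output is almost everywhere
$$f_\beta=\tfrac12(-1)^{\beta_j}\chi,\tag{5}$$
where the sign function $\chi$ does not depend on $\beta$. The total cost is at most $R/4+E/4+C\le E$. All diameters are at most $\sqrt d+R/4+C\le R$.

*Step 4: removing jumps.* Replace jumps by narrow linear ramps, placing those of Step 2 inside their own columns. The cost and diameter estimates remain valid. Almost every trajectory avoids the finitely many jump lines. For narrow enough ramps, (5) therefore holds for all $2^N$ choices of $\beta$ on a set $G'\subset G$ of probability at least $3p/4$. At every input, $f_\beta$ depends on at most one bit of $\beta$, whose index is determined by the input.

*Step 5: the bounds.* Call a sample point *free* if it falls in $G'$ and no other sample point falls in the same column of $G$. This has probability at least $(3p/4)(1-n/N)\ge3p/8$. Choose $\beta$ from the signs of the free points, so that $f_\beta(x_i)=\zeta_i/2$ at each of them. The other terms have mean zero. Hence $\mathfrak R_n^1\ge3p/16$.

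For estimation, draw $\beta$ uniformly. Given the data, at least $N-n$ bits remain uniform. Their columns contain a part of $G'$ of probability at least $3p/4-p/2=p/4$. There, any prediction has conditional squared error at least $1/4$. The risk is thus at least $p/16$. ∎

### B.3 Proof of Theorem 3

Put $\xi=T/J$. Since $\varrho\ge c$, we may assume that $\xi$ is small. Choose a power of two $\tau$ with
$$4\xi\log(1/\xi)\le\tau\le8\xi\log(1/\xi)\le1/160 .$$
Pad the flow with the zero field to a duration at most $2T$ that is a multiple of $\tau$.

For a dyadic interval $I=[t,t']$ of length at most $\tau$, let $X_I$ be the flow from $t$ to $t'$. Call $I$ *bad for $x$* if $\mathrm{Lip}(X_I,X_t(x))>1/|I|$. By Proposition 2,
$$\nu\{x:I\text{ is bad for }x\}\le C\varrho|I|^2\log(1/|I|).$$

For each $x$, start with the intervals of length $\tau$ and bisect bad intervals until none remains. The process stops, because the field has a finite Lipschitz constant. Each final interval is either initial or half of a bad interval. By (1),
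$$\log\mathrm{Lip}(X_T,x)\le\frac{2T}\tau\log\frac1\tau+\Gamma(x),\qquad \Gamma(x)=\sum_{I\text{ bad for }x}2\log\frac2{|I|}.$$
The first term is at most $J/2$. There are at most $2T2^j$ intervals of length $2^{-j}$, so
$$\int\Gamma\,d\nu\le C\varrho T\sum_{2^{-j}\le\tau}2^{-j}j^2\le C\varrho T\tau\log^2(1/\tau).$$
Markov's inequality gives $\nu\{\Gamma>J/2\}\le C\varrho\,\xi^2\log^3(1/\xi)$. ∎

### B.4 Proof of Proposition 1

Put $\kappa=n^{1/(4dL_0)}-1$. The claim is trivial unless $\kappa\ge1+E/R$, so assume this.

Consider one layer $\phi$ of cost $e$. The weighted variations of its profiles define a measure $\mu$ on hyperplanes, of mass at most $e$. Only hyperplanes between $x$ and $y$ contribute to the difference of the residual terms. Hence
$$\mathrm{Lip}(\phi,x)\le1+\sup_{r>0}r^{-1}\mu\{H:\operatorname{dist}(x,H)\le r\}.$$

In a ball of radius $R$, each point where the supremum exceeds $\kappa$ has a witnessing radius $r\le e/\kappa\le R$. Select disjoint balls $B(x_i,2r_i)$ by Vitali's lemma. A hyperplane within $r_i$ of $x_i$ cuts that ball in a disc of radius at least $r_i$. Therefore
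$$\sum_ir_i^d\le\frac1\kappa\int\sum_{i:\operatorname{dist}(x_i,H)\le r_i}r_i^{d-1}\,d\mu(H)\le\frac{CR^{d-1}e}\kappa .$$

The layers preserve volume. Summing over them and using (1) gives
$$\nu\{\mathrm{Lip}(\Phi,\cdot)>n^{1/(4d)}\}\le C\rho R^{d-1}E/\kappa .$$
Lemma C5 completes the proof. ∎

### B.5 Proof of Proposition 2

Let $k_*$ be the largest integer with $2^{k_*}\tau\le\epsilon$. Fix $x\in B$ with $\mathrm{Lip}(X_\tau,x)>1/\tau$.

*Stopping radii.* In every frame, $\sup_r\lambda_A(x,r)>\epsilon_0$. Otherwise $x$ would be tame above every radius, and Lemma C2 would give $\mathrm{Lip}(X_\tau,x)\le2^{k+1}\le1/\tau$.

The set $\{r:\lambda_A(x,r)>\epsilon_0\}$ is bounded. Choose an element $r^*$ larger than half its supremum. Since $r\lambda_A(x,r)$ is nondecreasing,
$$\lambda_A(x,r^*)>\epsilon_0,\qquad\lambda_A(x,r)\le2\lambda_A(x,2r)\le2\epsilon_0\quad(r\ge r^*).\tag{6}$$

*Induction on the frame.* We use the sets $Y_{k,u}$ and $Z_{k,u}$ of Lemma C4. For $k=0$ we have $A=I$, and at most $C_0$ near sets cover all marked hyperplanes. By (6), $x\in Y_{0,u}$ for some $u$.

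Suppose $x\in Y_{k,u}$ with $k<k_*$, and take $r^*$ for this frame. There are two cases.

- The far set contributes at least $\epsilon_0/2$ to $\lambda_A(x,r^*)$. Then $x\in Z_{k,u}$, since $x$ is tame above both $r^*$ and the radius witnessing $x\in Y_{k,u}$.
- The hyperplanes with $\theta(w,u)\le4\cdot2^{-k}$ contribute at least $\epsilon_0/2$. They are covered by at most $C_0$ sets $S_{k+1,u'}$ with $\theta(u,u')\le5\cdot2^{-k}$. One of these contributes at least $\epsilon_0/(2C_0)$. By (6) and Lemma C1(c), in the frame $(k+1,u')$ the point $x$ is tame above $13r^*$ and has near density at least $c_0$ at that radius. Thus $x\in Y_{k+1,u'}$.

It follows that
$$x\in\bigcup_uY_{k_*,u}\ \cup\bigcup_{k<k_*}\bigcup_uZ_{k,u}.$$
For each $k$ we have $\sum_u\mu(S_{k,u})\le C_0\tau$. By Lemma C4, this union has volume at most
$$C2^{-k_*}\tau+Ck_*\tau^2\le C\tau^2\log(1/\tau).\qquad∎$$

### B.6 Proofs of Corollaries 1 and 2

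*Corollary 1.* The lower bounds follow from Theorem 2. For the first upper bound we may assume $\Xi<1$. Then $1/D\le\log^2n$, so
$$R^d\xi^2/D\le C\,\Xi\,(\log\log n)^2,\qquad\log(1/\xi)\le\log\log n .$$
Apply Theorem 1 if $\xi\le1/2$, and use $\mathfrak R_n^1\le1$ otherwise.

For the second upper bound, Theorem 1 gives $\mathfrak R_n^1\le\delta$ once $\xi\le c\sqrt{\delta D}\log^{-3/2}(1/(\delta D))$. The numerator of $\xi$ is at most $CE\log(e/D)$, and the claim follows. ∎

*Corollary 2.* Slow down time so that $\sum_j\|\nabla v_{tj}\|_{L^1}\le c$. The duration is at most $CT$. Lift the field to $\mathbb R^d$. Each profile has a period at most one. Its variation on an interval of length $\ell\ge1$ is therefore at most $2\ell\|\nabla v_{tj}\|_{L^1}$.

On a short time interval, follow a fixed ball containing the $\sqrt d$-neighborhood of a fundamental cube. Its images have diameter at most $C$, because the field has bounded oscillation. At each time, extend each profile by constants outside the projection of this image. After a fixed dilation, and for small $c$, we obtain a ridge flow that agrees with the original one on the ball.

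Proposition 2 therefore holds on the torus. The flow preserves volume, so the argument of Section B.3 applies. Integrating its tail bound gives the first claim.

Apply that claim to $\Phi^{-1}$, the flow of the reversed field. Half of the torus lies at distance at least $1/8$ from the interface between the two halves. By Markov's inequality, some $y$ has $\Phi^{-1}(y)$ in this set and $\mathrm{Lip}(\Phi^{-1},y)\le e^{CT}$. The open ball of radius $e^{-CT}/8$ around $y$ meets the image of only one half. Hence $\delta\ge e^{-CT}/8$. ∎

## C Internal Lemmas

In Lemmas C1–C4, fix a frame $(k,u)$ and write $S=S_{k,u}$ and $S'=S'_{k,u}$.

**Lemma C1** (Geometry of frames).

*(a) The mass of $\mu_A$ is at most $2^k\tau\le\epsilon$, and $\mu_A(S)\le2\mu(S)$. Near hyperplanes satisfy $|A^{-1}w|\le2^{1-k}$.*

*(b) In the coordinates $Az$, the angle between a near and a far hyperplane has sine at least $1/5$.*

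*(c) Let $A'$ belong to a frame $(k+1,u')$ with $\theta(u,u')\le5\cdot2^{-k}$. For every measurable set $F$ of marked hyperplanes,*
$$\lambda_{A'}^F(x,r)\le169\,\lambda_A^F(x,13r),\qquad\lambda_A^F(x,r)\le169\,\lambda_{A'}^F(x,13r).$$

*Proof.* (a) Always $|a|_A\le2^k$. Since $a\perp w$, we have $|\langle a,u\rangle|\le\theta(w,u)$. By (4), $|a|_A\le2$ on $S$. Also $|A^{-1}w|\le2^{-k}+\theta(w,u)$.

(b) Let $\varphi\in[0,\pi/2]$ be the angle between the lines of $w$ and $u$. The new normal $A^{-1}w$ makes with $u$ an angle of tangent $2^k\tan\varphi$. On $S$ we have $\varphi\le\pi/3$ and $\tan\varphi\le2\theta(w,u)$, so this tangent is at most 2. On $S'$ we have $\tan\varphi\ge\theta(w,u)$, so it is at least 4. Finally, $\sin(\arctan4-\arctan2)=2/\sqrt{85}>1/5$.

(c) By (4), each of the norms $|\cdot|_A$ and $|\cdot|_{A'}$ is at most 13 times the other. Apply this to the weight of $a$ and to the distance in the definition of $\lambda$. ∎

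**Lemma C2** (Rigidity). *If $x$ is tame above $r$ and $|y-x|_A\ge r$, then*
$$|\Delta_t-\Delta_0|_A\le4\epsilon|\Delta_0|_A\qquad(0\le t\le\tau).$$

*Proof.* Let $\ell=\max_t|\Delta_t|_A\ge r$. A profile difference is at most the integral of $|\psi'_{tj}|$ over the hyperplanes between $X_t(x)$ and $X_t(y)$. The pair $(x,\ell)$ meets all of these. The field $v_t^0$ is $2^k$-Lipschitz for $|\cdot|_A$. Integrating in time gives
$$|\Delta_t-\Delta_0|_A\le2^k\tau\ell+\ell\,\lambda_A(x,\ell)\le2\epsilon\ell .$$
Thus $\ell\le|\Delta_0|_A+2\epsilon\ell$. Hence $\ell\le2|\Delta_0|_A$, and the claim follows. ∎

**Lemma C3** (Packing). *Let every member of a separated family $(x_i,r_i)$ meet $h_1,\dots,h_q$. Here either $q=1$, or $q=2$ with one hyperplane near and the other far.*

*(a) If $r_i\le\ell$ and $|x_i-x_j|_A\le\ell$ for all $i,j$, then $\sum_ir_i^{d-q}\le(2\ell)^{d-q}$.*

*(b) If one of the hyperplanes is near and all $r_i\le1/c_0$, then $\sum_ir_i^{d-q}\le C$.*

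*Proof.* (a) Let $e_p$ be the unit normal of $h_p$ in the coordinates $Az$, and let $t_p$ be its time. For distinct members $x_i,x_j$,
$$|\langle e_p,A\Delta_{t_p}\rangle|\le r_i+r_j\le|\Delta_0|_A/40 .$$
By Lemma C2, $|\langle e_p,A\Delta_0\rangle|\le|\Delta_0|_A/20$. By Lemma C1(b), the projection of $A\Delta_0$ to the span of the normals has length at most $2\cdot5\cdot|\Delta_0|_A/20=|\Delta_0|_A/2$.

Let $\Pi$ be the projection to the orthogonal complement of that span. Then
$$|\Pi A\Delta_0|\ge|\Delta_0|_A/2\ge r_i+r_j .$$
If $d=q$, the family therefore has at most one member. Otherwise the open $(d-q)$-dimensional balls with centers $\Pi Ax_i$ and radii $r_i$ are disjoint and lie in a ball of radius $2\ell$. Comparing volumes proves (a).

(b) Let $(t,a,w,s)$ be the near hyperplane. For two members, Lemma C1(a) gives
$$|\langle w,\Delta_t\rangle|\le|A^{-1}w|(r_i+r_j)\le C2^{-k}.$$
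Together with (3) and $\theta(w,u)\le2^{-k}$, this gives $|\langle u,\Delta_t\rangle|\le C2^{-k}$. By (4), $|\Delta_t|_A\le C$. By Lemma C2, $|\Delta_0|_A\le C$. Apply (a). ∎

**Lemma C4** (Narrow and broad points). *Let $Y_{k,u}$ be the set of $x\in B$ that are tame above some $r$ with $\lambda_A^S(x,r)\ge c_0$. Let $Z_{k,u}$ be the set of $x\in B$ for which there are $r,r'$ such that $x$ is tame above $\min\{r,r'\}$ and*
$$\lambda_A^S(x,r)\ge c_0,\qquad\lambda_A^{S'}(x,r')\ge c_0 .$$
*Then $\mathrm{vol}(Y_{k,u})\le C2^{-k}\mu(S)$ and $\mathrm{vol}(Z_{k,u})\le C\tau\mu(S)$.*

*Proof.* All these radii are at most $1/c_0$, by Lemma C1(a).

For $Y_{k,u}$, choose a separated family by (V). Lemma C3(b) with $q=1$ gives
$$\sum_ir_i^d\le\frac1{c_0}\int_S\ \sum_{i:(x_i,r_i)\text{ meets }h}r_i^{d-1}\,d\mu_A(h)\le C\mu_A(S)\le C\mu(S).$$
The first bound follows from (V).

Split $Z_{k,u}$ into two parts according to which radius is smaller. On either part, denote the radii by $r\le\bar r$ and the corresponding sets by $S_1,S_2$. Thus $\{S_1,S_2\}=\{S,S'\}$. Apply (V) to the smaller radii. Then
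$$\sum_ir_i^d\le\frac1{c_0}\int_{S_1}\sum_{i\in\mathcal I(h_1)}r_i^{d-1}\,d\mu_A(h_1),\tag{7}$$
where $\mathcal I(h_1)$ indexes the pairs $(x_i,r_i)$ that meet $h_1$.

Fix $h_1$, and apply (V) again, to the pairs $(x_i,\bar r_i)$ with $i\in\mathcal I(h_1)$. Let $\mathcal J$ index the selected pairs, all of which meet $h_1$. Each $i\in\mathcal I(h_1)$ has some $j\in\mathcal J$ with $r_i\le2\bar r_j$ and $|x_i-x_j|_A\le120\bar r_j$. Apply Lemma C3(a), with $q=1$ and $\ell=240\bar r_j$, to the members assigned to each $j$. This gives
$$\sum_{i\in\mathcal I(h_1)}r_i^{d-1}\le C\sum_{j\in\mathcal J}\bar r_j^{\,d-1}\le\frac C{c_0}\int_{S_2}\ \sum_{j\in\mathcal J:(x_j,\bar r_j)\text{ meets }h_2}\bar r_j^{\,d-2}\,d\mu_A(h_2).$$

By Lemma C3(b) with $q=2$, the last integrand is at most $C$. Substituting in (7), and using (V) and Lemma C1(a), we obtain
$$\mathrm{vol}(Z_{k,u})\le C2^{-k}\mu_A(S)\,\mu_A(S')\le C\tau\mu(S).\qquad∎$$

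**Lemma C5** (From stability to complexity). *Under Assumptions 1 and 2, suppose that every $\Phi$ in a family satisfies $\nu\{\mathrm{Lip}(\Phi,\cdot)>n^{1/(4d)}\}\le\beta$. Then the class of all $g\circ\Phi$ has*
$$\mathfrak R_n^m\le\sqrt{\operatorname{Tr}\mathbf M}\,\big(\beta+Cn^{-\alpha/(4d)}\big).$$

*Proof.* Divide the cube into $K^d$ equal cells $Q$, where $K=\lceil n^{1/(2d)}\rceil$. Call a cell good for $\Phi$ if it contains a point $x_Q$ with $\mathrm{Lip}(\Phi,x_Q)\le n^{1/(4d)}$. The other cells have total probability at most $\beta$. Throughout a good cell,
$$|\bar g(\Phi(x))-\bar g(\Phi(x_Q))|\le\eta:=(\sqrt d\,n^{-1/(4d)})^\alpha .$$

Put $z_i=\mathbf M^{1/2}\zeta_i$, so that $\mathbb E|z_i|^2=\operatorname{Tr}\mathbf M$. Let
$$V_Q=\frac1n\sum_{x_i\in Q}z_i,\qquad W_Q=\frac1n\sum_{x_i\in Q}|z_i| .$$
For every $g$ and $\Phi$,
$$\Big|\frac1n\sum_i\langle\zeta_i,g(\Phi(x_i))\rangle\Big|\le\sum_Q|V_Q|+\eta\sum_QW_Q+\sum_Q|W_Q-\mathbb EW_Q|+\beta\sqrt{\operatorname{Tr}\mathbf M}.$$

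The right side does not depend on $g$ or $\Phi$. Its second term has expectation at most $\eta\sqrt{\operatorname{Tr}\mathbf M}$. Its first and third terms each have expectation at most
$$\sum_Q\sqrt{\nu(Q)\operatorname{Tr}\mathbf M/n}\le\sqrt{K^d\operatorname{Tr}\mathbf M/n}\le Cn^{-1/4}\sqrt{\operatorname{Tr}\mathbf M}.\qquad∎$$
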